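# Valid Gaussian Processes for Branching and Nested Parameters and the Lovász Local Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization of conditional hyperparameters needs a covariance function on a space where different inputs have different parameters. The branching and nested (B&N) kernel compares a parameter across two inputs only if it exists in both. This rule makes sense on any hierarchy, but it need not give a positive semidefinite kernel, and existing validity conditions cover only parameters with a single parent. We ask when the kernel is valid if a parameter can have several parents and nesting can have any depth. The answer is Shearer's condition, the optimal hypothesis of the Lovász local lemma, applied to graphs that join parameters to their parents. It is necessary and sufficient for the kernel to remain valid when unused categories are added. For a single layer of on/off switches, it characterizes validity itself. For general fixed categories, deciding validity is PSPACE-complete. We also obtain sharp constraints for likelihood estimation, correct the sufficient condition of Zhang et al. (2024), and identify the variance components of the prior with Shearer's extremal distribution.

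## 1 INTRODUCTION

Many tuning parameters of a learning algorithm exist only when certain options are selected. A Gaussian process (GP) surrogate for such a problem must assign a correlation to two configurations that may have few parameters in common. If the resulting kernel is not positive semidefinite, there is no GP, predictive variances can be negative, and expected improvement can be undefined.

The B&N kernel of Hung et al. (2009) and Zhang et al. (2024) multiplies one factor for each parameter present in both configurations. Those papers nest each parameter within one branching parameter. In practice a parameter can require several options at once. In Table 1, the probability of choosing between two data augmentations exists only when both are enabled.

**Table 1: Nested Parameters With One Or Two Parents.**

| Nested parameter | Exists when |
|---|---|
| Mixup strength | Mixup is on |
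| CutMix strength | CutMix is on |
| Probability of choosing CutMix over Mixup | Mixup and CutMix are both on |

With single parents, the kernel factors over the branching parameters, and each factor can be checked separately. A parameter with two parents couples the factors. For which correlation parameters is the coupled kernel still a covariance?

We show that this question has the same answer as a classical problem in probability: when can a family of locally dependent events be avoided simultaneously? Each tuning parameter plays the role of an event, its kernel determines the probability, and nesting determines the dependency graph.

The contributions are as follows.

1. For hierarchies of any depth, Shearer's condition is the weakest validity condition that is unaffected by adding unused levels (Theorem 1).
2. For two-layer spaces with fixed levels, it determines the valid branching correlation parameters within a sharp factor of two, and exactly for on/off switches (Theorem 2). The general exact problem is PSPACE-complete (Theorem 3).
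3. We find the sharp validity threshold for given numbers of parents and children (Theorem 4).
4. We decompose the prior into independent effects whose variances form Shearer's distribution (Theorem 5).

## 2 VALIDITY OF THE BRANCHING AND NESTED KERNEL

### 2.1 Previous Work on Conditional Kernels and the Local Lemma

We call a kernel *valid* if it is positive semidefinite. Roustant et al. (2020) give an exact validity criterion for one categorical variable whose levels form groups. Zhang et al. (2024) use it to state a sufficient condition for the B&N kernel, with one inequality per nested variable. Zaefferer and Horn (2018) study a related kernel, with an extra penalty for variables present in only one input, and observe that it can be indefinite. Hutter and Osborne (2013) and Ma and Blaschko (2020) design different kernels that are valid by construction. Saves et al. (2025) review the area, including spaces with several parents. We know of no earlier validity criterion for the B&N kernel on such spaces.

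Let $G$ be a finite graph with a number $p_i\in[0,1]$ at each vertex, and write $p^I=\prod_{i\in I}p_i$. For a vertex set $W$, define
$$
Z_W=\sum_{I\subseteq W,\ I\text{ independent}}(-1)^{|I|}p^I .
$$
We write $Z(G)$ when $W$ contains all vertices. **Shearer's condition** is that $Z_W\ge0$ for every $W$.

Shearer (1985) proved that its strict form is the optimal hypothesis for the local lemma of Erdős and Lovász (1975). Precisely, all $Z_W$ are positive if and only if every family of events with probabilities $p_i$ and dependency graph $G$ can be avoided with positive probability. The extremal example is the distribution
$$
\pi_I(G)=p^I\,Z(G-N[I]) \tag{1}
$$
on independent sets, where $N[I]$ consists of $I$ and its neighbors. See Scott and Sokal (2005) and Harvey et al. (2018) for this theory. Our proofs need only the definitions.

### 2.2 A Validity Criterion for General Hierarchies

Besides shared quantitative variables $\mathbf w$, with a valid correlation function $R_\theta$, there are finitely many variables of two types.

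- A *branching* variable $u$ has $l_u\ge2$ levels. Its kernel $k_u$ equals $1$ at equal levels and $\rho_u=e^{-\gamma_u}\in(0,1)$ otherwise.
- A *terminal* variable $j$ has kernel $k_j(v,v')=e^{-\phi_j\mathbf 1\{v\ne v'\}}$ on $g_j\ge2$ levels, or $k_j(v,v')=e^{-\phi_j|v-v'|}$ on an interval of length $\ell_j>0$. Here $\phi_j>0$.

Each variable $i$ has a set $P_i$ of branching *parents*, possibly empty, and *requires* one specified level of each. The parent relation is acyclic. A variable is *active* if all its parents are active and at the required levels. An input $\mathbf x=(\mathbf w,\mathbf z,\mathbf v)$ lists values $\mathbf z$ for all branching variables and $\mathbf v$ for all terminal variables. Inactive values are ignored.

**Definition 1.** The B&N kernel is
$$
R(\mathbf x,\mathbf x')=R_\theta(\mathbf w,\mathbf w')\prod_{i\text{ active at both }\mathbf x\text{ and }\mathbf x'}k_i(x_i,x_i').
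$$
It is *stably valid* if it is valid and remains so when any number of unused levels, meaning levels that no variable requires, are added to the branching variables.

When branching variables have no parents and terminal variables have one each, this is the kernel of Zhang et al. (2024).

Only one number from each terminal kernel will matter. For any variable $i$, put
$$
\mu_i=\inf\Big\{\sum_{a,b}c_ac_b\,k_i(a,b):\ c\text{ real and finitely supported},\ \sum_ac_a=1\Big\},\qquad \beta_i=1-\mu_i .
$$
The reciprocal of $\mu_i$ is the *magnitude* of Leinster (2013) and Meckes (2013). For qualitative and quantitative terminal variables, respectively,
$$
\beta_j=(1-1/g_j)(1-e^{-\phi_j}),\qquad \beta_j=\frac{\phi_j\ell_j}{2+\phi_j\ell_j}. \tag{2}
$$

**Definition 2.** A *partial setting* $\sigma$ assigns levels to some branching variables and meets every requirement of each variable it assigns. Its *tips* $\mathrm{Tip}(\sigma)$ are the assigned variables that are not parents of assigned variables. Its *frontier* $\mathrm{Fr}(\sigma)$ consists of the unassigned variables, of either type, whose requirements it meets. The bipartite graph $G_\sigma$ on $\mathrm{Tip}(\sigma)\cup\mathrm{Fr}(\sigma)$ joins each frontier variable to its parents among the tips.

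Table 2 gives two sets of probabilities on this graph.

**Table 2: Vertex Probabilities On $G_\sigma$.**

| Vertex | $p^+$ | $p^-$ |
|---|---|---|
| Tip $u$ | $\rho_u$ | $(l_u-1)\rho_u^2/(1+(l_u-2)\rho_u)$ |
| Terminal frontier variable $j$ | $\beta_j$ | $\beta_j$ |
| Branching frontier variable $u$ | $1-\rho_u$ | $\beta_u=(1-1/l_u)(1-\rho_u)$ |

**Theorem 1.**

(i) *If every $G_\sigma$ satisfies Shearer's condition at $p^+$, then $R$ is valid.*

(ii) *If $R$ is valid, then every $G_\sigma$ satisfies Shearer's condition at $p^-$.*

(iii) *$R$ is stably valid if and only if every $G_\sigma$ satisfies Shearer's condition at $p^+$.*

All proofs are in the appendix.

### 2.3 Results for a Fixed Number of Levels

Call the space *two-layer* if no branching variable has a parent. We then call the terminal variables *nested*. For a full setting $\mathbf z$, the graph $G_{\mathbf z}$ simply joins each active nested variable to its parents. Let $\mathsf S(\gamma)$ be the statement
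$$
\text{every }G_{\mathbf z}\text{ satisfies Shearer's condition at }p_u=e^{-\gamma_u},\ p_j=\beta_j .
$$
A *switch* is a binary branching variable whose "off" level is required by no variable.

**Theorem 2.** *Consider a two-layer space.*

(i) *Stable validity is equivalent to $\mathsf S(\gamma)$, and*
$$
\mathsf S(\gamma)\ \Longrightarrow\ R\text{ is valid}\ \Longrightarrow\ \mathsf S(2\gamma).
$$

(ii) *If some setting $\mathbf z^*$ activates all nested variables, then $R$ is valid if and only if $G_{\mathbf z^*}$ satisfies Shearer's condition at $p^-$. In particular, if all branching variables are switches, validity is equivalent to $\mathsf S(2\gamma)$.*

Every bipartite graph without isolated vertices, with arbitrary probabilities in $(0,1)$, arises from a space of switches. The validity regions for switches are therefore exactly the Shearer regions of bipartite graphs.

**Remark 1.** With single parents, $G_{\mathbf z}$ is a union of stars, and $\mathsf S(\gamma)$ becomes
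$$
e^{-\gamma_u}\le\mu_{ub}:=\prod_{j\text{ requiring level }b\text{ of }u}\mu_j\qquad\text{for all }u,b. \tag{3}
$$
Theorem 1 of Zhang et al. (2024) imposes $e^{-\gamma_u}\le\mu_j$ separately for each $j$. This is Shearer's condition on single edges. It suffices when each branch holds one nested variable, but not in general (Section 3).

For one binary branching variable, Lemma 1 gives the exact condition $e^{-2\gamma_u}\le\mu_{u1}\mu_{u2}$. The cases $\mu_{u1}=\mu_{u2}$ and $\mu_{u2}=1$ attain the two ends of Theorem 2(i).

Between these two ends, the problem is as hard as any problem solvable in polynomial space.

**Theorem 3.** *Given a two-layer space of qualitative variables and rational numbers $e^{-\gamma_u}$ and $e^{-\phi_j}$, deciding whether $R$ is valid is PSPACE-complete. This holds even if every variable has at most three levels and at most one nested variable is active at any input.*

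A violation of Shearer's condition can be guessed and then verified with a counting oracle. Hence no efficiently computable choice of probabilities on the graphs $G_{\mathbf z}$ gives an exact criterion for all two-layer spaces, unless $\mathrm{PSPACE}=\mathrm{coNP}^{\#\mathrm P}$.

## 3 NUMERICAL EXAMPLES

**A single parent.** Take two branches with three binary nested variables each, and let $e^{-\gamma}=e^{-\phi_j}=1/2$. Both Theorem 1 and Remark 1 of Zhang et al. (2024) accept these values. In the $16\times16$ correlation matrix, each row sums to $27/8$ within its own branch and to $4$ over the other. The vector equal to $1$ on one branch and $-1$ on the other therefore has eigenvalue $-5/8$. Condition (3) detects the failure, since $1/2>(3/4)^3$.

**Two parents.** The graph for Table 1 is a path on five vertices. Let the nested parameters range over unit intervals with $\phi_j=1$, so that $\beta=1/3$ and $\mu=2/3$. Give both switches the same $\gamma$, and put $p=e^{-2\gamma}$. Then
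$$
Z(G)=(\mu-p)^2-\beta\mu^2 .
$$
The kernel is valid exactly when $p\le\mu(1-\sqrt\beta)$, that is, when $\gamma\ge0.633\ldots$. The edge test $e^{-\gamma}\le\mu$ would accept every $\gamma\ge0.405\ldots$.

## 4 APPLICATIONS IN GAUSSIAN PROCESS MODELING

This section concerns two-layer spaces.

### 4.1 Constraints for Likelihood Estimation

Likelihood maximization needs constraints that are cheap to evaluate. The classical form of the local lemma supplies them. The kernel is valid whenever there are numbers $\xi_i\in(0,1)$ with
$$
\beta_j\le\xi_j\prod_{u\in P_j}(1-\xi_u),\qquad
e^{-\gamma_u}\le\xi_u\prod_{j\text{ requiring level }b\text{ of }u}(1-\xi_j) \tag{4}
$$
for all $j,u,b$. The next result gives the best uniform constraint for given degrees.

**Theorem 4.** *Fix integers $\kappa,\Delta\ge2$ and $\beta\in(0,1)$. Consider all spaces in which each nested variable has at most $\kappa$ parents and $\beta_j\le\beta$, and each level is required by at most $\Delta$ nested variables. The constraint $\min_u\gamma_u\ge\gamma$ guarantees validity on all these spaces if and only if*
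$$
e^{-\gamma}\le p_*:=\max_{0\le y\le1-\beta^{1/\kappa}}\ y\left(1-\frac{\beta}{(1-y)^{\kappa-1}}\right)^{\Delta-1}.
$$
*For spaces of switches, the same holds with $e^{-2\gamma}\le p_*$. As $\beta\to0$,*
$$
-\log p_*\sim\frac{\kappa}{\kappa-1}\big((\kappa-1)(\Delta-1)\beta\big)^{1/\kappa}.
$$

**Remark 2.** No constraint of the form $\gamma\ge C\phi$ suffices once a nested variable has two parents. Applying $\mathsf S(2\gamma)$ to that variable and its parents gives $\beta_j\le\prod_{u\in P_j}2\gamma_u$. This fails when all $\gamma_u$ and $\phi_j$ are multiplied by a sufficiently small common factor.

The constraints can be avoided by changing the kernel. In the manner of Zaefferer and Horn (2018), insert a factor $\sqrt{\mu_j}$ when $j$ is active at exactly one input. With activity indicators $\chi,\chi'$, the factor for $j$ becomes $\mu_j^{\chi/2}\mu_j^{\chi'/2}+\chi\chi'(k_j-\mu_j)$, which is valid by itself.

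### 4.2 Sensitivity Analysis

The appearance of independent sets has a statistical explanation. Describe an effect by the branching variables it *omits* and the nested variables it *includes*. This set is independent exactly when the effect includes all parents of its nested variables, which is the usual heredity rule.

**Theorem 5.** *Assume $\mathsf S(\gamma)$. The centered GP with covariance $R$ has the law of a sum $\sum_If_I$ of independent centered GPs, indexed by sets $I$ of variables containing no parent together with its child. The effect $f_I$ depends only on $\mathbf w$, the branching variables outside $I$, and the nested variables in $I$. At an input $\mathbf x$, it vanishes unless those nested variables are active, and otherwise*
$$
\operatorname{Var}f_I(\mathbf x)=\pi_I(G_{\mathbf z}),
$$
*where $\pi$ is Shearer's distribution (1) at $p^+$.*

In particular, the effect involving all branching variables and no nested variable has variance $Z(G_{\mathbf z})$, the local lemma's bound on the probability of avoiding every event. This effect can vanish on the boundary of the constraint set.

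For example, suppose two branches with qualitative nested variables both attain equality in (3). The difference between the two branch averages has prior variance $\mu_{u1}+\mu_{u2}-2\rho_u=0$. A model fitted at that boundary reports no main effect of the branch, whatever the data.

## 5 CONCLUSIONS AND OPEN PROBLEMS

The validity of the B&N kernel is governed by the independence polynomials of its nesting graphs. Shearer's condition characterizes stable validity at every depth and ordinary validity for a layer of switches. In two layers, his extremal distribution gives the variance components of the prior.

The reduction for Theorem 3 uses an unbounded number of parents and exponentially fine precision. We do not know whether the problem remains PSPACE-hard with two parents per variable. Activation rules containing disjunctions are also not covered here.

## A PROOFS

### A.1 Preliminaries

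Since $R_\theta$ is valid with unit diagonal, it does not affect validity, and we omit it. We use freely that products of valid kernels are valid.

Separating the independent sets that contain $i\in W$ gives
$$
Z_W=Z_{W\setminus\{i\}}-p_iZ_{W\setminus N[i]}. \tag{5}
$$
Replacing $p_i$ by $tp_i$, with $0\le t\le1$, therefore replaces $Z_W$ by
$$
tZ_W+(1-t)Z_{W\setminus\{i\}}. \tag{6}
$$
Thus Shearer's condition survives lowering probabilities. It also survives passing to induced subgraphs and adding isolated vertices.

We next verify (2). For a qualitative variable, the quadratic form is $e^{-\phi}+(1-e^{-\phi})\sum_ac_a^2$, which is least at uniform weights. On $[0,\ell]$, the measure $\omega=(\delta_0+\delta_\ell+\phi\,dv)/2$ has mass $M=1+\phi\ell/2$ and satisfies $\int k(v,v')\,\omega(dv')=1$ for every $v$. Cauchy–Schwarz for the form defined by $k$ gives $\mu\ge1/M$. Discretizing $\omega/M$ gives equality.

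The kernel $k_j-\mu_j$ is valid. For weights with nonzero sum this follows by rescaling the definition of $\mu_j$, and for weights with zero sum it follows from the validity of $k_j$.

Let $\chi_i(\mathbf z)$ indicate that $i$ is active. Define the finite matrix
$$
K(\mathbf z,\mathbf z')=\prod_{\substack{u\text{ branching,}\\ \text{active at both}}}k_u(z_u,z_u')\prod_{j\text{ terminal}}\big(1-\beta_j\chi_j(\mathbf z)\chi_j(\mathbf z')\big).
$$
The following lemma extends the block averaging of Roustant et al. (2020).

**Lemma 1.** *$R$ is valid if and only if $K\succeq0$.*

*Proof.* We have
$$
R=K\prod_j\big[1+\chi_j(\mathbf z)\chi_j(\mathbf z')(k_j-\mu_j)/\mu_j\big],
$$
and each bracket is valid. This proves sufficiency.

Conversely, test $R$ with weights $c(\mathbf z)\prod_jc_j(v_j)$, where each $c_j$ sums to one. The result is $c^{\mathsf T}Kc$ with each $\mu_j$ replaced by $\sum_{a,b}c_j(a)c_j(b)k_j(a,b)$. Let these sums tend to $\mu_j$. ∎

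### A.2 Proof of Theorem 1

**(i)** We expand $K$ by Möbius inversion, the device of Wilf (1968) and Lindström (1969) for matrices indexed by a semilattice. Write $\sigma\le\tau$ if $\tau$ extends $\sigma$, and put
$$
g(\sigma)=\prod_{i\in\mathrm{Fr}(\sigma)}(1-p_i^+).
$$
A branching frontier variable contributes $\rho_i$, and a terminal one contributes $\mu_i$.

For $U\subseteq\mathrm{Tip}(\sigma)$, deleting $U$ leaves a partial setting $\sigma-U$. Its frontier consists of $U$ and the members of $\mathrm{Fr}(\sigma)$ with no parent in $U$. Grouping the independent sets of $G_\sigma$ by their set $U$ of tips gives
$$
Z(G_\sigma)=\sum_{U\subseteq\mathrm{Tip}(\sigma)}(-1)^{|U|}\prod_{u\in U}\rho_u\prod_{\substack{i\in\mathrm{Fr}(\sigma)\\P_i\cap U=\emptyset}}(1-p_i^+)
=\sum_{U\subseteq\mathrm{Tip}(\sigma)}(-1)^{|U|}g(\sigma-U).
$$

Fix a partial setting $\tau$ and sum over $\sigma\le\tau$. Under $\sigma'=\sigma-U$, the pairs $(\sigma,U)$ correspond bijectively to pairs with $\sigma'\le\tau$ and $U\subseteq\mathrm{Fr}(\sigma')\cap\operatorname{dom}\tau$. By acyclicity, this intersection is empty exactly when $\sigma'=\tau$. All other terms cancel, so
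$$
\sum_{\sigma\le\tau}Z(G_\sigma)=g(\tau). \tag{7}
$$

Given $\mathbf z,\mathbf z'$, let $\tau$ record the branching variables that are active and equal at both. It is a partial setting. The variables active at both inputs are those in $\operatorname{dom}\tau\cup\mathrm{Fr}(\tau)$, and the branching variables in $\mathrm{Fr}(\tau)$ take different levels at the two inputs. Hence $K(\mathbf z,\mathbf z')=g(\tau)$.

Moreover, $\sigma\le\tau$ exactly when both inputs agree with $\sigma$. Writing $\mathbf 1_\sigma$ for the indicator vector of agreement, (7) becomes
$$
K=\sum_\sigma Z(G_\sigma)\,\mathbf 1_\sigma\mathbf 1_\sigma^{\mathsf T}. \tag{8}
$$
The coefficients are nonnegative by hypothesis, and Lemma 1 applies.

**(ii)** Fix $\sigma$ and a vertex set $W$ of $G_\sigma$. Freeze every variable outside $W$, at its $\sigma$-level if it has one and arbitrarily otherwise. Frozen variables contribute the factor $1$ to $R$.

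The ancestors of any assigned variable are assigned and are not tips, so they are frozen. All assigned variables thus stay active. A frontier variable in $W$ is active exactly when its parents in $W$ take their $\sigma$-levels.

Test $R$ with a product of weights. For each frontier variable $i\in W$, use weights of sum one whose quadratic form tends to $\mu_i$. In the limit, summing over this variable produces the factor $1-\beta_i\chi_i(\mathbf z)\chi_i(\mathbf z')$.

For each tip $u\in W$, let $c_u$ equal $1$ at level $\sigma_u$ and $-\rho_u/(1+(l_u-2)\rho_u)$ at every other level. If $T_u$ is the matrix of $k_u$, direct calculation gives
$$
c_u^{\mathsf T}T_uc_u=1-p_u^-.
$$

Expand the frontier factors over subsets $J\subseteq W\cap\mathrm{Fr}(\sigma)$. A tip adjacent to $J$ is forced to level $\sigma_u$ in both arguments and contributes $1$. Every other tip contributes $1-p_u^-$. The quadratic form therefore tends to
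$$
\sum_J(-1)^{|J|}\prod_{i\in J}\beta_i\prod_{u\in(W\cap\mathrm{Tip}(\sigma))\setminus N[J]}(1-p_u^-).
$$
This is $Z_W$ at $p^-$, which must consequently be nonnegative.

**(iii)** As unused levels are added to every branching variable, $p^-\to p^+$. Necessity follows from (ii).

For sufficiency, let $\sigma$ be a partial setting of an enlarged space, and let $U$ contain the variables assigned new levels. These are isolated tips of $G_\sigma$. The rest of $G_\sigma$ is an induced subgraph of $G_{\sigma-U}$, with the same $p^+$, and $\sigma-U$ belongs to the original space. Thus (i) applies to the enlarged space. ∎

### A.3 Proof of Theorem 2

**(i)** In two layers, $G_\sigma$ is, apart from isolated vertices, an induced subgraph of $G_{\mathbf z}$ for any $\mathbf z$ extending $\sigma$. So the condition in Theorem 1(iii) is $\mathsf S(\gamma)$. The last implication follows from Theorem 1(ii) and (6), since $p_u^-\ge\rho_u^2$ at every tip.

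**(ii)** Necessity is Theorem 1(ii). For sufficiency, write $p_u$ for the tip probability $p_u^-$, put $b=z_u^*$, and let $E_b$ be the coordinate projection onto level $b$. Set
$$
A_u=\big(T_u-(1-p_u)E_b\big)/p_u .
$$
The submatrix of $T_u$ on the other levels is positive definite, and its Schur complement in $T_u$ equals $1-p_u$. Hence $A_u\succeq0$. Checking entries gives
$$
T_u(z_u,z_u')=A_u(z_u,z_u')\big(p_u+(1-p_u)\mathbf 1\{z_u=z_u'=b\}\big).
$$

It follows that
$$
K(\mathbf z,\mathbf z')=\tilde g(\tau)\prod_uA_u(z_u,z_u').
$$
Here $\tau$ is the restriction of $\mathbf z^*$ to $\{u:z_u=z_u'=z_u^*\}$, and $\tilde g$ is $g$ with each $\rho_u$ replaced by $p_u$.

Identity (7) holds for any values of the $\rho_u$. With this replacement it gives
$$
\tilde g(\tau)=\sum_{\sigma\le\mathbf z^*}Z(G_\sigma)\,\mathbf 1_\sigma(\mathbf z)\mathbf 1_\sigma(\mathbf z').
$$
The coefficients are nonnegative by Shearer's condition on $G_{\mathbf z^*}$. Thus $K$ is a product of valid kernels. For switches, $l_u=2$ and $p_u=e^{-2\gamma_u}$. ∎

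### A.4 Proof of Theorem 3

**Membership.** The symmetric matrix $K$ is positive semidefinite exactly when all coefficients of $\det(tI+K)$ are nonnegative. Characteristic polynomials of integer matrices are computable in space polylogarithmic in the input length (Borodin et al., 1983). After clearing denominators, $K$ has exponential size and each entry is computable in polynomial time. Polynomial space therefore suffices.

**The source problem.** Consider a cubic graph with edge weights in $\{1,2\}$. An orientation is *legal* if every vertex has incoming weight at least $2$. Hearn and Demaine (2005) proved the following problem PSPACE-complete: given a legal orientation and an edge $e$, can $e$ be reversed by a sequence of single-edge reversals through legal orientations?

We first convert this into an eigenvalue problem with an exponentially small gap, in the spirit of Fefferman and Lin (2018). Encode orientations of the $n$ edges by $\{0,1\}^n$, with the initial one as $0$. On $(\mathbb R^2)^{\otimes n}$, define these operators:

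- $X_i$ flips bit $i$.
- $C_i$ projects onto the strings for which both endpoints of edge $i$ are satisfied under either direction of $i$. It depends on at most four other bits.
- $\Pi_e$ projects onto the strings whose bit $e$ is $1$.
- $\Pi_0$ projects onto the string $0$.

Put
$$
H=\sum_iC_i(I-X_i)+\Pi_e-2^{-n}\Pi_0 .
$$
The sum is the Laplacian $L$ of a graph on strings. The component of $0$ in that graph consists of the reachable legal orientations.

If $e$ can be reversed, there is a path with fewer than $2^n$ edges from $0$ to a string whose bit $e$ is $1$. Cauchy–Schwarz along this path gives $f(0)^2\le2^nf^{\mathsf T}(L+\Pi_e)f$ for every $f$, so $H\succeq0$. Otherwise, testing with the indicator of the component of $0$ gives $\lambda_{\min}(H)\le-4^{-n}$.

**A positive expansion.** Let $Q_l=I-\mathbf 1\mathbf 1^{\mathsf T}/l$ on $\mathbb R^l$, and let $\mathcal U$ be the range of $Q_3$. Put $F_b=Q_3E_bQ_3$ for $b=1,2,3$. These are rank-one operators along three distinct lines of the plane $\mathcal U$. They therefore form a basis of its symmetric operators, and they sum to its identity. Identify $\mathcal U$ isometrically with $\mathbb R^2$ so that $\frac32F_1$ projects onto bit value $0$.

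Each of $-C_i(I-X_i)$ and $-\Pi_e$ is a linear combination of tensor products of symmetric operators on at most five bits. Expand it in products of the $F_b$ on those bits. The sum of all such products is the identity, so adding a bounded integer multiple of the identity makes every coefficient positive. Also $\Pi_0=(\frac32F_1)^{\otimes n}$. We obtain
$$
CI-H=\sum_{j=1}^mc_jF^{(j)},\qquad c_j>0, \tag{9}
$$
with positive integers $m,C=O(n)$. Each $F^{(j)}$ is a tensor product of identities and operators $F_b$. The $c_j$ lie in $\mathbb Q(\sqrt3)$ and are computable in polynomial time.

**The search space.** Use $n$ three-level branching variables and $h=\lceil\log_2m\rceil$ binary ones, all with $\rho_u=1-\varepsilon$. Introduce a binary nested variable $j$ for each term of (9). It requires level $b$ at each position where $F^{(j)}$ has the factor $F_b$. It also requires the $h$ binary variables to spell $j-1$. At most one nested variable is then active at any input.

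Set $\beta_j=\varepsilon^{|P_j|}a_j$, with $\varepsilon$ and $a_j>0$ chosen below. Let $T=\bigotimes_uT_u$ and $D_j=\operatorname{diag}(\chi_j)$. Because the activity conditions are mutually exclusive,
$$
K=T-\sum_j\beta_jD_jTD_j .
$$
With $S_u=(\varepsilon T_u^{-1})^{1/2}$, this gives
$$
T^{-1/2}KT^{-1/2}=I-A,\qquad A=\sum_ja_j\bigotimes_{u\in P_j}S_uE_{b_{uj}}S_u .
$$
Here $b_{uj}$ is the required level, and the omitted factors are identities. By Lemma 1, $R$ is valid exactly when $\|A\|\le1$.

The matrix $T_u$ has eigenvalue $\varepsilon$ on the range of $Q_{l_u}$ and an eigenvalue at least $1$ on constants. Hence $\|S_u\|=1$ and $\|S_u-Q_{l_u}\|\le\sqrt\varepsilon$. Replacing every $S_u$ by $Q_{l_u}$ produces a matrix $A_0$ with
$$
\|A-A_0\|\le2(n+h)\sqrt\varepsilon\sum_ja_j . \tag{10}
$$

Now $Q_2E_bQ_2=Q_2/2$ for *both* levels $b$, so the binary labels disappear:
$$
A_0=2^{-h}Q_2^{\otimes h}\otimes\sum_ja_jF^{(j)},
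$$
where the sum acts on $(\mathbb R^3)^{\otimes n}$.

Decomposing each $\mathbb R^3$ as $\mathcal U\oplus\mathcal U^\perp$ makes this sum block diagonal. Choosing $\mathcal U^\perp$ at a position deletes the terms with an $F_b$ there and removes an identity factor from the others. All terms are positive semidefinite, so the largest norm occurs on the block $\mathcal U^{\otimes n}$.

For $a_j=2^hc_j/(C+4^{-n}/2)$, equation (9) therefore yields
$$
\|A_0\|=\frac{C-\lambda_{\min}(H)}{C+4^{-n}/2}.
$$
Put $\delta=4^{-n}/(2C+4^{-n})$. This norm is at most $1-\delta$ if $e$ can be reversed, and at least $1+\delta$ otherwise.

Round the $a_j$ to positive rationals with total error at most $\delta/3$. Then choose $\varepsilon=2^{-O(n)}$ so that the right side of (10) is at most $\delta/3$. The resulting $\beta_j$ lie in $(0,1/2)$ and have polynomial bit length. By (2), they are realized by $e^{-\phi_j}=1-2\beta_j$. The kernel is valid exactly when $e$ can be reversed. ∎

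### A.5 Proof of Condition (4) and Theorem 4

We adapt Shearer's tree argument to two types of vertices. Suppose that $Z$ is positive on the proper subsets of $W$, and define $r(W,i)=1-Z_W/Z_{W\setminus\{i\}}$. List the neighbors of $i$ in $W$ as $i_1,\dots,i_d$, and put $W_s=W\setminus\{i,i_1,\dots,i_{s-1}\}$. Equation (5) telescopes to
$$
r(W,i)=\frac{p_i}{\prod_{s=1}^d\big(1-r(W_s,i_s)\big)}. \tag{11}
$$
Under (4), induction on $|W|$ gives $r(W,i)\le\xi_i<1$ and $Z_W>0$ in every $G_{\mathbf z}$. Hence (4) implies validity.

**Sufficiency.** Let $y$ attain $p_*$ and put $t=\beta(1-y)^{1-\kappa}$. Then $y,t>0$, $y+t\le1$, and $p_*=y(1-t)^{\Delta-1}$. By continuity, we may assume that $p_u<p_*$ for all branching vertices. We prove the following by induction on $|W|$:

- $Z_W>0$.
- $r(W,u)\le y$ if $u$ is branching and has at most $\Delta-1$ neighbors in $W$.
- $r(W,j)\le t$ if $j$ is nested and has at most $\kappa-1$ neighbors in $W$.

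In (11), each $i_s$ has lost its neighbor $i$, so the inductive bounds apply to it. They give the second and third statements.

For any branching $u\in W$, they also give
$$
r(W,u)<p_*(1-t)^{-\Delta}=\frac{y}{1-t}\le1,
$$
so $Z_W>0$. If $W$ has no branching vertex, then $Z_W=\prod_{j\in W}\mu_j>0$. Theorem 2 now gives validity.

**Necessity.** Consider the infinite bipartite tree with branching degree $\Delta$ and nested degree $\kappa$. Each finite subtree is an induced subgraph of $G_{\mathbf z^*}$ for a space of switches in the class, with all $\beta_j=\beta$. The full class is closed under adding unused levels. By Theorem 2, the assumed guarantee implies Shearer's condition on every finite subtree, at branching probability $p=e^{-\gamma}$. For the class of switches, it implies the condition at $p=e^{-2\gamma}$.

Lower this probability to any $p'\in(0,p)$. By (6), each new $Z_W$ is a convex combination, with positive weights, of old values on subsets obtained by deleting branching vertices. Deleting all of them gives a positive value. So every new $Z_W$ is positive.

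Define
$$
y_0=0,\qquad t_n=\beta(1-y_n)^{1-\kappa},\qquad y_{n+1}=p'(1-t_n)^{1-\Delta}.
$$
By (11), for $n\ge1$ these are the root ratios of finite complete trees whose branching vertices have $\Delta-1$ children and whose internal nested vertices have $\kappa-1$ children. They are therefore below one, and they increase with $n$ by induction.

Joining the roots of the trees for $y_n$ and $t_n$ gives the ratio $y_n/(1-t_n)<1$. The limits thus satisfy
$$
y+t\le1,\qquad t=\beta(1-y)^{1-\kappa},\qquad p'=y(1-t)^{\Delta-1}.
$$
The first two relations say that $y\le1-\beta^{1/\kappa}$. Hence $p'\le p_*$, and we let $p'\uparrow p$.

**Asymptotics.** With $s=1-y$, the negative logarithm of the maximand is at least $s+(\Delta-1)\beta s^{1-\kappa}$. This has minimum $\kappa s_0/(\kappa-1)$ at the feasible point $s_0=((\kappa-1)(\Delta-1)\beta)^{1/\kappa}$. At $s_0$, the bound is an asymptotic equality as $\beta\to0$. ∎

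### A.6 Proof of Theorem 5

The kernel $\tilde k_j=(k_j-\mu_j)/\beta_j$ is valid with unit diagonal. Set $\pi_I(G_{\mathbf z})=0$ if $I$ contains an inactive variable, and define
$$
R_I(\mathbf x,\mathbf x')=\pi_I(G_{\mathbf z})\prod_{u\notin I}\mathbf 1\{z_u=z_u'\}\prod_{j\in I}\tilde k_j(v_j,v_j'),
$$
where $u$ ranges over branching variables and $j$ over nested ones.

A nested variable in $I$ or in $G_{\mathbf z}-N[I]$ has no parent in $I$. Therefore the nonnegative number $\pi_I(G_{\mathbf z})$ depends only on $(z_u)_{u\notin I}$. It follows that $R_I$ is valid, depends only on the stated variables, and has the stated diagonal. It remains to prove that $\sum_IR_I=R$.

Equation (1) says that $\pi_I=\sum_{I'\supseteq I}(-1)^{|I'\setminus I|}p^{I'}$, the sum being over independent sets. By inclusion–exclusion,
$$
\sum_{I\supseteq Y}\pi_I=p^Y\qquad\text{for every independent set }Y\text{ of }G_{\mathbf z}.
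$$

Let $D=\{u:z_u\ne z_u'\}$, and let $M$ be the set of nested variables active at both inputs. These are exactly the nested vertices of $G_{\mathbf z}$ with no neighbor in $D$. Expanding $\tilde k_j=1+(\tilde k_j-1)$ gives
$$
\sum_IR_I=\sum_{I\supseteq D}\pi_I\prod_{j\in I}\tilde k_j
=\sum_{J\subseteq M}p^{D\cup J}\prod_{j\in J}(\tilde k_j-1)
=\prod_{u\in D}\rho_u\prod_{j\in M}\big(1+\beta_j(\tilde k_j-1)\big).
$$
The last bracket equals $k_j$, so the sum is $R$. Restore the factor $R_\theta$ and take independent GPs with covariances $R_\theta R_I$. ∎
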